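\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Guaranteed Tracking Accuracy of Colored Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent walks on a directed graph with colored nodes, and a tracker that sees only the colors tries to name the node occupied $\beta$ steps ago. We ask what fraction of correct answers the graph alone guarantees when nothing is assumed about how the agent moves. We show that this guaranteed accuracy can be approximated to any precision, for every graph and every lag. We then determine whether it can be computed exactly, for each of the eight regions in the observability taxonomy of Chilenski et al.\ and each lag $0\le\beta\le\infty$. In every case, either the accuracy is a computable rational number or it is undecidable whether it exceeds a given threshold. Real-time accuracy is undecidable even if the colors reveal every node after a fixed delay. Prediction two steps ahead is undecidable even if all nodes have different colors. In particular, the classical bomber--battleship game with a two-move lag is undecidable on finite directed graphs.
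\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that an agent moves along the edges of a known directed graph and that each node it visits emits a color. A tracker stores the last $\gamma$ colors and estimates where the agent was $\beta$ steps ago. Chilenski et al.\ call the estimate $(\alpha,\beta,\gamma)$-current if it is correct with probability $\alpha$ \cite{CCDKR}. They sort colored graphs into eight regions according to the pathologies present, and remark that outside the best-behaved classes the attainable triples depend on the particular graph.

Their taxonomy makes no use of transition probabilities, but their accuracy measurements assume a specific Markov chain. A monitored program or an intruder need not follow any such chain. This suggests a question about the graph by itself: \emph{what accuracy can be guaranteed on every walk, and can it be computed?}

The guaranteed accuracy can always be approximated (Theorem~\ref{thm:approx}). Exact computation is possible in some regions and impossible in others, as Table~\ref{tab:main} shows. The boundary depends on the lag. With unlimited lag, it is enough to exclude either one of the two cycle pathologies. In real time, excluding both is not enough.

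The negative results do not rely on a state that stays hidden for a long time. The simplest of them involves no colors at all: no algorithm can decide whether a directed graph supports a random walk whose position two steps ahead is always uniformly distributed, given the entire history (Theorem~\ref{thm:predict}).

Section~\ref{sec:bg} gives the definitions and discusses earlier work. Section~\ref{sec:approx} proves the approximation theorem, and Section~\ref{sec:exact} treats the exactly solvable cases. Section~\ref{sec:undec} presents the undecidability results, whose reductions are given in the appendices. Section~\ref{sec:conc} lists some open questions.

\begin{table*}
\centering
\caption{Guaranteed Accuracy in the Eight Regions (``Rational'' Means Exactly Computable)}
\label{tab:main}
\begin{tabular}{llccc}
\toprule
Region & Description & $\beta\le-2$ & $0\le\beta<\infty$ & $\beta=\infty$\\
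\midrule
I & separated and intersecting cycles & undecidable & undecidable & undecidable\\
II & no separated cycles; not trackable, not partly observable & undecidable & undecidable & rational\\
III & trackable, with separated cycles; not semi-unifilar & undecidable & undecidable & $1/\kappa(G)$\\
IV & trackable, no separated cycles; not partly observable & undecidable & undecidable & $1$\\
V & partly observable; not trackable & undecidable & rational & rational\\
VI & partly observable and trackable; not observable & undecidable & rational & $1$\\
VII & semi-unifilar, with separated cycles & undecidable & $1/\kappa(G)$ & $1/\kappa(G)$\\
VIII & observable & undecidable & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Background and Previous Work}
\label{sec:bg}

\subsection{Definitions: Colored Graphs and Observability Classes}
A \emph{colored graph} $G=(V,E,L,\Phi)$ is a finite directed graph with a coloring $L:V\to\Phi$. We put $n=|V|$ and assume that $G$ contains a cycle. The agent's node at time $t$ is $X_t$, and its color is $Y_t=L(X_t)$. We write $Y_{s:t}$ for $Y_s,\dots,Y_t$ and $Y_{\le t}$ for all colors up to time $t$, so that $Y_{\le\infty}$ is the whole sequence $Y$. A \emph{random walk} means any probability distribution on infinite walks, Markov or not. A \emph{stationary walk} is a shift-invariant distribution on two-sided infinite walks.

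Two closed walks of equal length with the same color sequence are \emph{separated cycles} if they occupy different nodes at every step. They are \emph{intersecting cycles} if they agree at some steps but not at all steps. We use the following classes \cite{CCDKR,CCJ,JB}:
\begin{itemize}
\item $G$ is \emph{trackable} if it has no intersecting cycles.
\item $G$ is \emph{partly a posteriori observable} if it has no separated cycles.
\item $G$ is \emph{partly observable} if every sufficiently long color word has a nonempty prefix that allows at most one final node. Length $n^2$ is then sufficient \cite[proof of Theorem~2]{JB}. Such a graph has no separated cycles.
\item $G$ is \emph{semi-unifilar} if no node has two out-neighbors of the same color. Such a graph is trackable.
\item $G$ is \emph{observable} if it is semi-unifilar and has no separated cycles. Such a graph is partly observable.
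\end{itemize}
Table~\ref{tab:main} lists the regions that these classes cut out. We let $\kappa(G)\ge1$ be the largest number of closed walks with a common color sequence that are pairwise separated.

\subsection{Guaranteed Accuracy}
Let $\beta$ be an integer and let $\gamma\ge1$. A \emph{$(\beta,\gamma)$-tracker} assigns to each color word of length $\gamma$ a probability distribution on $V$. At time $t$ it draws a guess for $X_{t-\beta}$ from the distribution assigned to $Y_{t-\gamma+1:t}$. A negative lag means prediction. The \emph{score} of a tracker on an infinite walk is the lower limit, as $T\to\infty$, of the expected fraction of its first $T$ guesses that are correct. Define
\[
\alpha_G(\beta,\gamma)=\sup_{\text{trackers}}\ \inf_{\text{walks}}\ \text{score}.
\]
The \emph{guaranteed accuracy} at lag $\beta$, and at unlimited lag, is
\[
\alpha_G(\beta)=\sup_\gamma\alpha_G(\beta,\gamma),\qquad
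\alpha_G(\infty)=\sup_\beta\alpha_G(\beta).
\]
Upper bounds come from random walks. If some random walk holds the expected number of correct answers among the first $T$ to $cT+O(1)$, then by Fatou's lemma the tracker scores at most $c$ on some walk.

For example, let a blue node lead to two red nodes $a$ and $b$. Let $a$ lead to one green node and $b$ to two others, and let every green node return to the blue one. Guessing uniformly among the possible nodes scores $(1+\frac12+\frac13)/3=11/18$. It is better to name $b$ on red and the successor of $a$ on green. These two guesses contradict each other, but exactly one is always right, so the score is $2/3$. An agent that tosses fair coins allows no more. Thus $\alpha_G(\beta)=2/3$ for all $\beta\ge0$.

\subsection{Related Games and Decision Problems}
Accuracy as a function of lag was studied for fixed Markov chains in \cite{CCDKR,CCDKR2}. Our quantity is the value of a game in which the informed player controls the state; see Renault \cite{Renault} for the existence of values in such games.

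With all colors distinct and $\beta=-2$, the game is a repeated form of Isaacs's bomber--battleship problem \cite{Isaacs}. That problem was solved on the integer line by Dubins \cite{Dubins} and Karlin \cite{Karlin}, and further cases were solved by Ferguson \cite{Ferguson} and Ling \cite{Ling}. We know of no earlier undecidability result for it. For games on finite graphs with bounded information delay, the existence of a \emph{surely} winning strategy is decidable \cite{FKWZ}.

Undecidability is familiar when a state can remain hidden indefinitely \cite{MHC,DDGRT}. The closest result is Kiefer's: the total variation distance between two hidden Markov models can be approximated, but it is undecidable whether it exceeds a threshold \cite{Kiefer}. As in his proof, we arrange for a default guess to be optimal unless a probabilistic automaton accepts some word. There are two new obstacles. Our input contains no probabilities, so the agent must be induced to choose the right ones. Also, in Theorems~\ref{thm:predict} and~\ref{thm:real} every node is disclosed after a bounded delay, so the state of the automaton cannot be kept in a hidden node.

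On the positive side, long-run values of partially observed decision processes cannot be approximated in general \cite{MHC}. Chatterjee et al.\ recently obtained approximation for hidden stochastic games under a Doeblin condition \cite{CLSZ}. Theorem~\ref{thm:approx} concerns a more special game, in which the agent also chooses how to start, and it needs no mixing assumption.

We borrow several other ideas. Conditionally independent copies of a hidden path are a standard tool in ergodic theory, used for example in \cite{PQS}. The number $\kappa(G)$ is a relative of the degree of a finite-to-one code \cite[Section~9.1]{LM}. Storing a state in the distribution of future symbols is the idea behind predictive state representations \cite{LSS}, whose nonnegativity is undecidable \cite{Wiewiora}. The simulation of Turing machines by affine maps follows \cite{Moore,BBKPT}.

\section{Approximating the Guaranteed Accuracy}
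\label{sec:approx}

\begin{theorem}
\label{thm:approx}
There is an algorithm that, given a colored graph $G$, a lag $\beta\in\mathbb Z\cup\{\infty\}$, and a rational $\epsilon>0$, computes $\alpha_G(\beta)$ to within $\epsilon$.
\end{theorem}

The proof encloses $\alpha_G(\beta)$ between two families of linear programs.

\subsection{Lower Bounds: Finite Records}
For a random node $X$ and any data $Z$, let
\[
\acc(X\mid Z)=\Ex\,\max_{v\in V}P(X=v\mid Z).
\]
This is the best probability of guessing $X$ from $Z$. It cannot decrease when more data are given.

\begin{lemma}
\label{lem:minimax}
The number $\alpha_G(\beta,\gamma)$ is rational and computable, and
\begin{align}
\alpha_G(\beta,\gamma)&=\min\ \acc(X_0\mid Y_{\beta-\gamma+1:\beta}),\label{eq:finite}\\
\alpha_G(\beta)&=\min\ \acc(X_0\mid Y_{\le\beta}),\label{eq:limit}
\end{align}
where the minima are over stationary walks. Equation~\eqref{eq:limit} also holds for $\beta=\infty$.
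\end{lemma}

\begin{proof}
Fix an interval of $\ell\ge2$ times that contains $0$ and $\beta-\gamma+1,\dots,\beta$. Consider the distributions on walks with $\ell$ nodes under which the first $\ell-1$ nodes and the last $\ell-1$ nodes have the same law. They form a rational polytope of circulations, whose vertices come from periodic walks. This polytope is exactly the set of marginals of stationary walks, and it contains every limit point of the empirical block frequencies of any walk. The worst score of a tracker is therefore its minimum success probability over the polytope. The minimax theorem gives \eqref{eq:finite} as the value of a rational linear program.

Now let the observation window grow to $(-\infty,\beta]$, or to $\mathbb Z$ if $\beta=\infty$. The functions minimized in \eqref{eq:finite} are continuous on the weakly compact set of stationary walks. By martingale convergence they increase to $\acc(X_0\mid Y_{\le\beta})$, so this limit is always at least $\alpha_G(\beta)$. The sets on which they are at most $\alpha_G(\beta)$ are nested, compact, and nonempty. A common point attains \eqref{eq:limit}.
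\end{proof}

We call a minimizer in \eqref{eq:limit} an \emph{optimal walk}. Its existence shows that a tracker with unbounded memory could not guarantee more than $\alpha_G(\beta)$.

\subsection{Upper Bounds: Convoys}
An agent that defeats every tracker with a short record may still leak information slowly. To obtain upper bounds we need agents for which the distant past is provably useless.

A \emph{convoy} is an $N$-tuple of nodes of one color, with repetitions allowed. It moves by advancing every entry along an edge. An \emph{episode} of length $m$ is a sequence $e=(c_0,\dots,c_m)$ of convoys related by such moves. A \emph{plan} assigns weights $w_e\ge0$ to the episodes of lengths $1,\dots,K$, subject to two conditions:
\begin{enumerate}
\item $\sum_e w_e\cdot\operatorname{length}(e)=1$.
\item For each convoy $c$, the episodes that start at $c$ and those that end at $c$ have the same total weight.
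\end{enumerate}
The \emph{view} at position $t\in\{1,\dots,m\}$ of $e$ consists of $t$, the convoy $c_0$, and the colors of the $c_j$ with $1\le j\le\min(t+\beta,m)$. If $t+\beta\ge m$, it also includes $m$ and $c_m$.

Choose a pair $(e,t)$ with probability $w_e$ and, independently, a uniform index $I\in\{1,\dots,N\}$. The \emph{cost} of the plan is $\acc(c_t^I\mid\text{view})$. This is a sum, over views, of maxima of linear functions of $w$. The least cost $U_\beta(N,K)$ is therefore the value of a rational linear program.

\begin{lemma}
\label{lem:upper}
$\alpha_G(\beta)\le U_\beta(N,K)$ for all $N$ and $K$.
\end{lemma}

\begin{proof}
Run episodes one after another, choosing each one among those that start at the current convoy with probability proportional to its weight. This is a Markov chain on pairs $(e,t)$ with stationary distribution $w_e$. Take its two-sided stationary version, and let $X$ follow entry $I$ of the convoy.

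Given the pair $(e,t)$ at time $0$, the earlier and later episodes are independent. Their laws depend only on $c_0$ and on $c_m$, respectively. Later episodes affect $Y_{\le\beta}$ only when the view includes $c_m$. Hence the conditional law of $Y_{\le\beta}$ given $(e,t,I)$ depends only on the view, and
\begin{align*}
\acc(X_0\mid Y_{\le\beta})&\le\acc(X_0\mid \text{view},Y_{\le\beta})\\
&=\acc(X_0\mid\text{view}).
\end{align*}
The claim follows from \eqref{eq:limit}.
\end{proof}

\begin{lemma}
\label{lem:converge}
$\limsup_{K\to\infty}U_\beta(N,K)\le\alpha_G(\beta)+N^{-1/2}$.
\end{lemma}

\begin{proof}
Take an optimal walk, and draw $N$ copies of it that are conditionally independent given the whole color sequence $Y$. They form a stationary sequence of convoys $C_t$. The law of $(C_0,\dots,C_K)$, divided by $K$, is a plan.

Let $\theta_t$ be the law of $X_t$ given $Y$, and let $\hat\theta_t$ be the empirical distribution of the entries of $C_t$. Write $\|\cdot\|$ for the maximum norm. Since $\Ex\|\hat\theta_t-\theta_t\|_2^2\le1/N$, the cost of the plan satisfies
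\[
\frac1K\sum_{t=1}^K\Ex\bigl\|\Ex[\hat\theta_t\mid\text{view}_t]\bigr\|
\le N^{-1/2}+\frac1K\sum_{t=1}^K a_t,
\]
where $a_t=\Ex\|\Ex[\theta_t\mid\text{view}_t]\|\le1$. If $\beta=\infty$, then $a_t\le\Ex\|\theta_t\|=\alpha_G(\infty)$ and we are done.

Let $\beta$ be finite, and let $\mathcal F_t$ be the $\sigma$-field generated by $Y_{\le t+\beta}$. For all but at most $|\beta|+1$ values of $t$, the view is determined by $C_0$ and $\mathcal F_t$. Put $\pi_c=P(C_0=c\mid Y)$ and $\pi_{c,t}=\Ex[\pi_c\mid\mathcal F_t]$. Because $\theta_t$ is a function of $Y$, for these $t$ we have
\begin{align*}
a_t&\le\Ex\bigl\|\Ex[\theta_t\mid C_0,\mathcal F_t]\bigr\|
=\sum_c\Ex\bigl\|\Ex[\pi_c\theta_t\mid\mathcal F_t]\bigr\|\\
&\le\sum_c\Ex\Bigl[\pi_{c,t}\bigl\|\Ex[\theta_t\mid\mathcal F_t]\bigr\|\Bigr]
+\sum_c\Ex|\pi_c-\pi_{c,t}|.
\end{align*}
The first sum equals $\acc(X_t\mid Y_{\le t+\beta})=\alpha_G(\beta)$. The second does not depend on $K$, and it tends to zero as $t\to\infty$ by martingale convergence. Averaging over $t$ completes the proof.
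\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Enumerate the lower bounds $\alpha_G(\beta,\gamma)$, using all finite lags if $\beta=\infty$, together with the upper bounds $U_\beta(N,K)$. Stop when a lower bound and an upper bound are within $\epsilon$. This happens eventually by Lemma~\ref{lem:converge}.
\end{proof}

\section{Regions in Which the Accuracy Can Be Computed Exactly}
\label{sec:exact}

\subsection{Partly Observable and Partly \emph{a Posteriori} Observable Graphs}
When the agent's node is disclosed at bounded intervals, one of the upper bounds is exact.

\begin{theorem}
\label{thm:cuts}
We have $\alpha_G(\beta)=U_\beta(1,n^2)$ in each of the following cases:
\begin{enumerate}
\item $G$ is partly observable and $-1\le\beta\le\infty$.
\item $G$ has no separated cycles and $\beta=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an optimal walk. Call a time $s$ a \emph{cut} if only one node at time $s$ is consistent with $Y_{\le s}$ (in case 1) or with $Y$ (in case 2). Any $n^2$ consecutive times contain a cut. In case 1 this is the defining property. In case 2, consider the layered graph of pairs (time, node) consistent with the $n^2$ colors. Two disjoint paths across it would repeat an ordered pair of distinct nodes and so give separated cycles. By Menger's theorem, a single vertex lies on all paths across it.

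The cuts divide the walk into episodes of length at most $n^2$. Let $w_e$ be the probability that episode $e$ starts at time $0$. By stationarity, $w_e$ is also the probability that time $0$ is any specified position of $e$. This gives the first condition on a plan. In the second condition, both totals equal the probability that $0$ is a cut and $X_0=c$.

The view at time $0$ involves the last cut before time $0$, some colors up to time $\beta$, and the next cut if it occurs by time $\beta$. In both cases all of this is determined by $Y_{\le\beta}$. The cost of the plan is thus at most $\acc(X_0\mid Y_{\le\beta})=\alpha_G(\beta)$, and Lemma~\ref{lem:upper} gives equality.
\end{proof}

\subsection{Trackable and Semi-Unifilar Graphs}
In the absence of intersecting cycles, the accuracy at unlimited lag counts separated cycles.

\begin{theorem}
\label{thm:kappa}
If $G$ is trackable, then $\alpha_G(\infty)=1/\kappa(G)$. If $G$ is semi-unifilar, then $\alpha_G(\beta)=1/\kappa(G)$ for all $\beta\ge0$.
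\end{theorem}

\begin{proof}
Write $\kappa=\kappa(G)$. An agent that chooses uniformly among $\kappa$ separated cycles shows that $\alpha_G(\infty)\le1/\kappa$.

Let $G$ be trackable. Draw $\kappa+1$ copies of an optimal walk, conditionally independent given $Y$. If two copies ever meet at a node $v$, then by the Poincar\'e recurrence theorem they almost surely meet at $v$ at arbitrarily early and arbitrarily late times. Since there are no intersecting cycles, they coincide. So, almost surely, copies that are all distinct at time $0$ are distinct at all times. Their joint position would then repeat and give $\kappa+1$ separated cycles, which is impossible. It follows that the law of $X_0$ given $Y$ almost surely has at most $\kappa$ atoms, and $\acc(X_0\mid Y)\ge1/\kappa$.

Let $G$ be semi-unifilar. Two walks with the same colors never part after meeting. If a word of length $n^{\kappa+1}+1$ allowed $\kappa+1$ final nodes, the corresponding walks would be distinct at every step and their joint position would repeat. Hence at most $\kappa$ final nodes are possible, and a uniform guess among them gives $\alpha_G(0)\ge1/\kappa$.
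\end{proof}

The number $\kappa(G)$ can be computed by searching for cycles among convoys with distinct entries. Theorems~\ref{thm:cuts} and~\ref{thm:kappa} give all the positive entries of Table~\ref{tab:main}.

\section{The Remaining Cases Are Undecidable}
\label{sec:undec}
For a fixed lag $\beta$, consider the following problem.

\begin{quote}
\emph{Accuracy Threshold Problem}: Given a colored graph $G$ and a rational number $c$, is $\alpha_G(\beta)>c$?
\end{quote}

In each of our reductions a very simple tracker achieves $c$. To prevent any improvement on it, the agent has to satisfy infinitely many linear constraints, and these constraints carry out a computation.

\subsection{Region VIII: Prediction}
Call a random walk $X_1,X_2,\dots$ \emph{flat} if, for every $t\ge1$, the node $X_{t+2}$ is uniform on $V$ given $X_{1:t}$.

\begin{theorem}
\label{thm:predict}
It is undecidable whether a directed graph has a flat random walk. For every $\beta\le-2$, the Accuracy Threshold Problem is undecidable for graphs whose nodes all have different colors. For $\beta=-2$ the threshold can be taken to be $1/n$.
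\end{theorem}

The proof is in Appendix~\ref{app:predict}. The restriction to $\beta\le-2$ is sharp, since Theorem~\ref{thm:cuts} solves these graphs for all $\beta\ge-1$.

In the original bomber--battleship game, the bomber watches the walk and fires once, at a time of its choosing, at the position two moves ahead. The theorem applies to this game too. A flat walk holds the hit probability to $1/n$, and in our graphs it can start at any node. If there is no flat walk, then $\alpha_G(-2,\gamma)>1/n$ for some $\gamma$. Decomposing walks into cycles of blocks shows that an optimal tracker then expects at least $\alpha_G(-2,\gamma)T-O(1)$ hits in $T$ steps, uniformly over walks. Firing at a random time in a long interval therefore beats $1/n$.

\subsection{Region IV: Real Time and Finite Lag}

\begin{theorem}
\label{thm:real}
For every finite $\beta\ge0$, the Accuracy Threshold Problem is undecidable in Region~IV. For $\beta=0$, there is an absolute constant $B$ such that it remains undecidable for instances in which $Y_{t:t+B}$ always determines $X_t$ and $\alpha_G(0,1)\ge c$.
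\end{theorem}

The proof is in Appendix~\ref{app:real}. One consequence is that a plot of accuracy against record length can stay exactly level for an uncomputably long time before it rises.

\begin{corollary}
For every computable function $\Gamma\ge1$ there is a graph $G$ in Region~IV, with $n$ nodes, such that
\[
\alpha_G(0,1)=\alpha_G(0,\Gamma(n))<\alpha_G(0).
\]
\end{corollary}

\begin{proof}
Otherwise, on the instances of Theorem~\ref{thm:real}, the inequality $\alpha_G(0)>c$ would be equivalent to $\alpha_G(0,\Gamma(n))>c$. The latter is decidable by Lemma~\ref{lem:minimax}.
\end{proof}

In contrast, there are only finitely many colored graphs on $n$ nodes up to renaming. By Theorem~\ref{thm:approx}, the record length needed to come within $\epsilon$ of $\alpha_G(0)$ is therefore bounded by a computable function of $n$ and $\epsilon$.

\subsection{Region I: Unlimited Lag}

\begin{theorem}
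\label{thm:post}
The Accuracy Threshold Problem with $\beta=\infty$ is undecidable.
\end{theorem}

The proof is in Appendix~\ref{app:post}. Membership in each region is decidable, and Section~\ref{sec:exact} solves every region except Region~I. The problem is therefore undecidable within Region~I.

The other negative entries of Table~\ref{tab:main} follow by adding a disjoint component that uses new colors. A fixed graph from the desired region moves the instances of Theorem~\ref{thm:predict} into that region, and moves those of Theorem~\ref{thm:real} into Region~I, II, or III. By \eqref{eq:limit}, the accuracy of the union is the smaller of the two accuracies. The added component has positive accuracy, while our thresholds can be made arbitrarily small by enlarging the integers $h$ and $N$ in the appendices. The answer is then unchanged.

\section{Conclusions and Future Work}
\label{sec:conc}
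The guaranteed accuracy is a form of $(\alpha,\beta,\gamma)$-currency that depends only on the colored graph. It can be approximated in every case, and the observability classes describe where it can be found exactly. The results also separate two tasks that might appear similar. A graph may allow perfect reconstruction after a fixed delay while the threshold problem for its real-time accuracy is undecidable.

Three questions remain open. First, the martingale argument in Lemma~\ref{lem:converge} gives no explicit rate, and it would be useful to know how long a record is needed for a given error. Second, our reductions use an unbounded number of colors, and we have not shown that two suffice. Third, we have settled the lag $\beta=-1$ only for partly observable graphs.

\appendices

\section{Proof of Theorem~\ref{thm:predict}}
\label{app:predict}
An \emph{automaton} consists of two rational stochastic $d\times d$ matrices $M_1,M_2$, a rational probability row vector $\pi$, and a nonzero rational column vector $f\in[-1,1]^d$. For a word $w$ over $\{1,2\}$, let $M_w$ be the corresponding product. The automaton is \emph{safe} if $\pi M_wf\le0$ for all $w$, including the empty word.

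There is a fixed $d$ for which safety is undecidable \cite{BC,Hirvensalo}. This is the strict emptiness problem for probabilistic automata, with $f$ equal to the acceptance vector minus the cut point. We construct a graph that has a flat walk if and only if the automaton is safe.

\emph{Step 1: Affine maps.} Put $k=d+1$, $D=3k$, and $\epsilon=1/(2D)$. On row vectors $x=(\xi,\phi)\in\mathbb R^d\times\mathbb R$ define $q=12$ maps:
\begin{align*}
F_0(x)&=(\pi,\,1),\\
F_a(x)&=(\epsilon\xi M_a,\ 1-\epsilon+\epsilon\phi)\qquad(a=1,2),\\
F_3(x)&=(0,\ 1-\epsilon+\epsilon(\phi+\xi f)),\\
F_4&=\dots=F_{11}=-\tfrac18(F_0+F_1+F_2+F_3).
\end{align*}
Their sum is zero. If $\pi M_wf>0$, then applying $F_0$, the letters of $w$, and $F_3$ gives $\phi=1+\epsilon^{|w|+1}\pi M_wf>1$.

If the automaton is safe, every point reachable from $0$ lies in $[-1,1]^k$. To see this, consider the set defined by
\[
\|\xi\|_1\le1,\quad|\phi|\le1,\quad \phi+\xi M_wf\le1\ \text{ for all }w.
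\]
It contains $0$ and $(\pi,1)$, and direct substitution shows that $F_1,F_2,F_3$ preserve it. The remaining maps send it to points with $\|\xi\|_1\le\frac12$ and $|\phi|\le\frac12$, which also belong to it.

\emph{Step 2: Stochastic matrices.} Let $\one$ be the column of $D$ ones and let $u=\one^\top/D$. Let $\Lambda$ be the $k\times D$ block matrix $(\mathrm{Id},-\frac12\mathrm{Id},-\frac12\mathrm{Id})$. Then $\Lambda\one=0$ and $\Lambda\Lambda^\top=\frac32\mathrm{Id}$. Write $F_\sigma(x)=s_\sigma+xB_\sigma$ and set
\[
S_\sigma=\one\bigl(u+s_\sigma\Lambda/D\bigr)-\tfrac23\Lambda^\top B_\sigma\Lambda .
\]
The entries of $s_\sigma$ lie in $[-\frac12,1]$, and those of $B_\sigma$ have absolute value at most $\epsilon$. Hence $S_\sigma$ is nonnegative. Its rows sum to one, and $\sum_\sigma S_\sigma=q\one u$.

For $p=u+x\Lambda/D$ we have $(2u-p)S_\sigma=u+F_\sigma(x)\Lambda/D$. For words $\omega$ over $\{0,\dots,q-1\}$, define
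\[
p_\emptyset=u,\qquad p_{\omega\sigma}=(2u-p_\omega)S_\sigma .
\]
By Step 1, the automaton is safe if and only if
\begin{equation}
p_\omega\le2u\ \text{ entrywise, for every word }\omega.\label{eq:bounded}
\end{equation}

\emph{Step 3: The graph.} Choose a positive multiple $h$ of $q$ such that all the numbers $hDS_\sigma(i,j)/q$ are integers. Let $I$ contain $h$ indices of each \emph{type} $1,\dots,D$. Let $I'$ be a disjoint set of $Dh$ further indices, and put $m=2Dh$. Fix a map $\rho:I\cup I'\to\{0,\dots,q-1\}$ that takes all values equally often on each type and on $I'$.

The nodes are the $n=m^2$ pairs $(b,c)$ of indices. We partition them in two ways. The \emph{row} of $(b,c)$ is $b$. Its \emph{class} is $\rho(b)$, unless both indices are in $I$. For $c\in I$ of type $j$ and each type $i$, divide the $h$ nodes $(b,c)$ with $b$ of type $i$ so that $hDS_\sigma(i,j)/q$ of them have class $\sigma$. These numbers sum to $h$. Since each $S_\sigma$ is stochastic, all classes have the same size.

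Every node \emph{points} to a row or to a class, and the nodes of that set are its out-neighbors. The node $(b,c)$ points to row $c$ if $b\in I$, and to class $\rho(c)$ if $b\in I'$.

For a probability vector $p\in\mathbb R^D$, define a distribution $\Pi_p$ on pointers. It gives mass $Dp_i/(2m)$ to each row in $I$ of type $i$, mass $1/(2m)$ to each row in $I'$, and mass $1/(2q)$ to each class. Define weights $Q_{p,\sigma}$ on the nodes of class $\sigma$ by
\begin{equation}
\frac{\Pi_p(b)}{m}+\frac{Q_{p,\sigma}(b,c)}{2q}=\frac1n.\label{eq:mix}
\end{equation}
Thus $Q_{p,\sigma}(b,c)$ is $qD(2u-p)_i/n$ if $b$ has type $i$, and is $q/n$ if $b\in I'$. These weights are nonnegative for all $\sigma$ exactly when $p\le2u$.

Suppose that $p\le2u$, and put $p'=(2u-p)S_\sigma$. The total weight under $Q_{p,\sigma}$ of the nodes with a given pointer is as follows:
\begin{align*}
\text{row of type }j:&\quad\sum_i\frac{hDS_\sigma(i,j)}q\,\frac{qD(2u-p)_i}n=\frac{Dp'_j}{2m},\\
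\text{row in }I':&\quad\sum_i\frac hq\,\frac{qD(2u-p)_i}n=\frac1{2m},\\
\text{class}:&\quad\frac m{2q}\cdot\frac mq\cdot\frac qn=\frac1{2q}.
\end{align*}
So $Q_{p,\sigma}$ is a probability distribution, and its pointer has law $\Pi_{p'}$.

\emph{Step 4: Condition \eqref{eq:bounded} gives a flat walk.} Start at any node. If the current node points to a row, move uniformly into that row. Otherwise, let $\omega\sigma$ list the classes pointed to since the last pointer to a row (or since the start), ending with the current pointer $\sigma$. Move according to $Q_{p_\omega,\sigma}$.

In the second case the next pointer has law $\Pi_{p_{\omega\sigma}}$, so the node after it is uniform by \eqref{eq:mix}. In the first case the next pointer is a uniform row or a uniform class. The following move is uniform within that set, because $Q_{u,\sigma}$ is uniform. The walk is therefore flat.

\emph{Step 5: A flat walk gives condition \eqref{eq:bounded}.} Divide each row into \emph{cells} according to pointer. The cells of a row in $I$ are single nodes, and a row in $I'$ has $q$ cells of equal size. Each cell lies in one class. The sets to which the cells of one row point partition $V$ into equal parts. Consequently, after any history that ends with a pointer to row $b$, flatness forces all cells of that row to be equally likely for the next node.

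Let $A$ be an event of positive probability determined by $X_{1:t}$. Suppose that the pointer of $X_{t+1}$ has law $\Pi_p$ given $A$. Let $A_\sigma\subseteq A$ be the event that this pointer is class $\sigma$; it has conditional probability $1/(2q)$. A cell $Z$ in row $b$ and class $\sigma$ can be entered only through a pointer to that row or that class. Flatness gives
\[
\frac{|Z|}n=\Pi_p(b)\frac{|Z|}m+\frac1{2q}P(X_{t+2}\in Z\mid A_\sigma).
\]
By \eqref{eq:mix}, $P(X_{t+2}\in Z\mid A_\sigma)=Q_{p,\sigma}(Z)$. Nonnegativity implies $p\le2u$. By Step 3, the pointer of $X_{t+2}$ given $A_\sigma$ has law $\Pi_{(2u-p)S_\sigma}$.

Since $X_3$ is uniform, we can begin with $t=2$, the sure event, and $p=u$. Induction on the length of $\omega$ proves \eqref{eq:bounded}.

\emph{Step 6: Accuracy.} Give all nodes different colors. Uniform guessing shows that $\alpha_G(-2)\ge1/n$, and a flat walk gives equality. Conversely, if equality holds, then an optimal walk is flat by \eqref{eq:limit}.

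For $\beta=-\ell$ with $\ell\ge3$, use the nodes $(v,i)\in V\times\mathbb Z_\ell$, again all colored differently. Join $(v,i)$ to $(v',i+1)$ if $i\in\{0,1\}$ and $(v,v')\in E$, or if $i\notin\{0,1\}$ and $v'=v$. Any $\ell$ consecutive steps contain exactly two moves of $G$, and the second coordinate is predictable. As before, the accuracy is at least $1/n$, with equality exactly when $G$ has a flat walk. \hfill$\square$

\section{Proof of Theorem~\ref{thm:real}}
\label{app:real}

\emph{Step 1: Rounds.} We first describe a gadget that imposes linear constraints on the tracker's posterior. It is used again in Appendix~\ref{app:post}.

Let $J_1,\dots,J_r$ be rational distributions on a finite set of \emph{owners}, with a common denominator $N$. Create $N$ \emph{tickets} of each \emph{kind} $l=1,\dots,r$, and let $NJ_l(o)$ of those of kind $l$ belong to owner $o$. Fix positive integers $m_{kl}$ with $m_{kk}=1$.

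A \emph{round} lasts $r$ steps, during which the agent keeps one ticket. At step $k$, a ticket of kind $l$ has $m_{kl}$ \emph{copies}, and the agent may use any of them. A node consists of a color, a ticket, and a copy. The color determines the step number and the distributions $J_l$ in use.

Call a probability vector $\lambda\in\mathbb R^r$ \emph{admissible} if $\lambda_l\le m_{kl}\lambda_k$ for all $k,l$. Let $\nu_\lambda$ give probability $\lambda_l/N$ to each ticket of kind $l$. Under $\nu_\lambda$ the owner has law $\sum_l\lambda_lJ_l$.

\begin{lemma}
\label{lem:round}
Suppose that every walk of $G$ is a succession of rounds with the same $r$, $N$, and $m_{kl}$. Put $c=1/(rN)$ and let $\beta\in\{0,\infty\}$.
\begin{enumerate}
\item $\alpha_G(0,1)\ge c$.
\item Suppose that $\alpha_G(\beta)=c$. Under an optimal walk, almost surely on the event that a round starts at time $0$, the law of its ticket given $Y_{\le\beta}$ is $\nu_\lambda$ for some admissible $\lambda$.
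\item Suppose that under some random walk, given the colors available at lag $\beta$, the current ticket always has law $\nu_\lambda$ and its copy is conditionally uniform. If $\lambda$ is admissible and constant within each round, then $\alpha_G(\beta)=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
At step $k$, guess uniformly among the $N$ nodes of the current color whose ticket has kind $k$. On every walk this earns exactly $1/N$ per round, which proves part 1.

This tracker has success probability exactly $c$ under every stationary walk. In part 2 it is therefore optimal, so almost surely each node that it guesses has maximal posterior probability. At step $k$ this gives
\[
P(\tau'\mid Y_{\le k-1+\beta})\le m_{kl}\,P(\tau\mid Y_{\le k-1+\beta})
\]
for all tickets $\tau$ of kind $k$ and $\tau'$ of kind $l$. Take conditional expectations given $Y_{\le\beta}$. The case $l=k$ shows that tickets of one kind are equally likely, and the other cases give admissibility.

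In part 3, the largest posterior probability at step $k$ is $\max_l\lambda_l/(Nm_{kl})=\lambda_k/N$. These numbers sum to $1/N$ over a round.
\end{proof}

\emph{Step 2: A sign test.} Take an automaton as in Appendix~\ref{app:predict}. Choose a rational basis $e_1,\dots,e_d$ of row vectors with $\|e_i\|_1\le\frac12$, with $e_1f>0$, and with $e_if=0$ for $i>1$. Put $r=2d$, $v_{2i-1}=-e_i$, and $v_{2i}=e_i$. Let $m_{12}=1$, and let $m_{kl}=2$ for all other $k\ne l$. Define
\[
R=\Bigl\{\sum_l\lambda_lv_l:\ \lambda\text{ admissible}\Bigr\}.
\]
Every $\xi\in R$ has $\|\xi\|_1\le\frac12$ and $\xi f=(\lambda_2-\lambda_1)e_1f\le0$.

Conversely, let $\xi=\sum_it_ie_i$ with $t_1\le0$ and all $|t_i|\le1/(3d)$. The weights $1/(2d)\pm t_i/2$ on the vectors $\pm e_i$ are admissible, so $\xi\in R$. We can therefore compute a rational $\epsilon\in(0,\frac12]$ such that $R$ contains every $\xi$ with $\|\xi\|_1\le\epsilon$ and $\xi f\le0$.

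\emph{Step 3: Storing a vector in a distribution.} Let $\Sigma$ consist of the \emph{letters} $1,2$ and the $2d$ \emph{registers} $i^+,i^-$. For $\|\xi\|_1\le\frac12$, let $p(\xi)$ give probability $1/|\Sigma|$ to each letter and $(1\pm\xi_i)/|\Sigma|$ to $i^\pm$. The map $p$ is affine and injective. Put $T_s(\xi)=\xi M_s$ if $s$ is a letter, and $T_s(\xi)=\epsilon\pi$ if $s$ is a register. Define a strictly positive distribution on $\Sigma^2$ by
\[
J(\xi)(s,s')=p(\xi)(s)\cdot p(T_s(\xi))(s').
\]
For each $s$, one of the two factors does not depend on $\xi$. Hence $J$ is affine. Take $\Sigma^2$ as the set of owners, and let $J_l=J(v_l)$. The owner laws that come from admissible vectors are exactly the $J(\xi)$ with $\xi\in R$.

\emph{Step 4: The graph.} A \emph{table} $\Theta$ assigns to each owner one of its tickets. A color consists of a step number, a bit, and a \emph{label}, where a label is a symbol together with a table. The label is constant during a round. The edges obey two further rules:
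\begin{enumerate}
\item If the current ticket has two copies at this step, the next bit names the copy in use. Otherwise the next bit is arbitrary.
\item A round whose ticket $\tau$ has owner $(s,s')$ may be followed by a round with any ticket whose owner begins with $s'$, and with any label $(s,\Theta)$ such that $\Theta(s,s')=\tau$.
\end{enumerate}
Thus round $j$ has an owner $(s_j,s_{j+1})$ and a label $(s_{j-1},\Theta_{j-1})$. The next two labels disclose its ticket $\Theta_j(s_j,s_{j+1})$, and the bits disclose the copies. Hence $Y_{t:t+B}$ determines $X_t$ for the constant $B=2r=4d$. In particular there are no separated or intersecting cycles.

At any time, every other ticket with the same owner is consistent with the colors seen so far. The graph is therefore not partly observable, and it lies in Region~IV. We show that $\alpha_G(0)=c$ if and only if the automaton is safe.

\emph{Step 5: Equality implies safety.} Suppose that $\alpha_G(0)=c$. Condition an optimal walk on a round starting at time $0$. Then $(s_j)$ is a stationary sequence. The admissible vectors form a convex set, so part 2 of Lemma~\ref{lem:round} remains true when we condition only on the most recently disclosed symbols. Thus, after any finite string $z$ of positive probability, the next two symbols have law $J(\xi_z)$ for some $\xi_z\in R$.

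Since $J(\xi_z)$ is positive, every string has positive probability. The law of the symbol after $zs$ equals both $p(\xi_{zs})$ and $p(T_s(\xi_z))$, so $\xi_{zs}=T_s(\xi_z)$. For a string consisting of a register followed by a word $w$, this gives $\epsilon\pi M_w\in R$. Hence $\pi M_wf\le0$.

\emph{Step 6: Safety implies equality.} Let $\xi^0=\epsilon\pi$. Draw $s_j$ from $p(\xi^j)$, and put $\xi^{j+1}=T_{s_j}(\xi^j)$. Each $\xi^j$ has the form $\epsilon\pi M_w$, so it lies in $R$. Choose an admissible $\lambda^j$ that represents it, as a function of $\xi^j$. Given the earlier symbols, the pair $(s_j,s_{j+1})$ has law $J(\xi^j)$.

Using fresh randomness, draw each entry $\Theta_j(o)$ from $\nu_{\lambda^j}$ conditioned on having owner $o$. Use the ticket $\Theta_j(s_j,s_{j+1})$ in round $j$. Let the bits be independent fair coins, and whenever there are two copies use the one named by the next bit. The first label is arbitrary.

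During round $j$, the tracker has seen only the symbols and tables with indices less than $j$, and the bits up to the present. Given those symbols, the tables and bits it has seen are independent of $s_j$, $s_{j+1}$, $\Theta_j$, and the next bit. The ticket therefore has conditional law $\nu_{\lambda^j}$, and its copy is uniform. Part 3 of Lemma~\ref{lem:round} gives $\alpha_G(0)=c$.

\emph{Step 7: Positive lags.} For $\beta\ge1$, delay the colors. Let $G'$ have the nodes $(y_1,\dots,y_\beta,v)\in\Phi^\beta\times V$, with color $y_1$. Join such a node to $(y_2,\dots,y_\beta,L(v),v')$ for each edge $(v,v')$ of $G$. The two-sided walks of $G$ and $G'$ correspond bijectively, with $Y'_t=Y_{t-\beta}$. The stored colors are known at lag $\beta$, so \eqref{eq:limit} gives $\alpha_{G'}(\beta)=\alpha_G(0)$. The colors still determine a two-sided walk, and past colors still never determine the current node. So $G'$ lies in Region~IV. \hfill$\square$

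\section{Proof of Theorem~\ref{thm:post}}
\label{app:post}
A Turing machine is \emph{immortal} if it runs forever from some configuration, where the state and the contents of the infinite tape are arbitrary. Hooper proved that immortality is undecidable \cite{Hooper}. We construct a graph for which $\alpha_G(\infty)$ equals the bound $c$ of Lemma~\ref{lem:round} if and only if a given machine is immortal.

\emph{Step 1: Encoding the tape.} Let the tape alphabet be $\{0,\dots,g-1\}$, and put $\delta=1/(2g+1)$. The maps $\psi_a(z)=\delta(2a+1+z)$ send $[0,1]$ onto disjoint subintervals of $[\delta,1-\delta]$. For a word $w=a_1\cdots a_j$, let $\psi_w=\psi_{a_1}\circ\dots\circ\psi_{a_j}$.

An infinite sequence is encoded by the unique point that lies in $\psi_w([0,1])$ for all of its prefixes $w$. Conversely, decode every point of $[0,1]$ by the rule $\operatorname{dec}(\psi_a(z))=a\operatorname{dec}(z)$, where points outside the subintervals decode to $000\cdots$.

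View the tape as two half-tapes, one starting at the head and the other just to its left. An \emph{instruction} $\iota$ consists of a state and the first symbols $a_1,a_2$ of the half-tapes, in a case where the machine does not halt. It specifies a next state and replaces $a_1,a_2$ by words $w_1,w_2$, which may be empty. For $z\in[0,1]^2$ put
\begin{align*}
A_\iota(z)&=(\psi_{a_1}(z_1),\psi_{a_2}(z_2)),\\
B_\iota(z)&=(\psi_{w_1}(z_1),\psi_{w_2}(z_2)).
\end{align*}
An \emph{orbit} is an infinite sequence of pairs $(\iota_j,z^j)$ in which consecutive states match and $B_{\iota_j}(z^j)=A_{\iota_{j+1}}(z^{j+1})$. Decoding an orbit gives an infinite run. Encoding an infinite run gives an orbit with every $z^j\in[\delta,1-\delta]^2$.

\emph{Step 2: The graph.} For $x\in[0,1]^2$, let
\[
p(x)=\tfrac12(x_1,\,1-x_1,\,x_2,\,1-x_2).
\]
This is a distribution on four symbols, and $p$ is affine and injective. The owners are the pairs of symbols. Let $v_1,\dots,v_4$ be the corners of the unit square. For each instruction $\iota$, make a round with $r=4$ and
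\[
J_l=p(A_\iota(v_l))\otimes p(B_\iota(v_l)).
\]
Use $m_{kl}=\delta^{-2}$ for $k\ne l$, and use one denominator $N$ for all instructions. Under $\nu_\lambda$, the two symbols of the owner have laws $p(A_\iota(z))$ and $p(B_\iota(z))$, where $z=\sum_l\lambda_lv_l$.

A color consists of the instruction and the step number. One round may follow another when their states match and the first symbol of the new owner equals the second symbol of the old one. Put $c=1/(4N)$.

\emph{Step 3: Immortality implies equality.} Take an orbit in $[\delta,1-\delta]^2$. Write $z^j=\sum_l\lambda^j_lv_l$, where each weight is the product of $z^j_1$ or $1-z^j_1$ with $z^j_2$ or $1-z^j_2$. All weights are at least $\delta^2$, so $\lambda^j$ is admissible. Consecutive ticket laws $\nu_{\lambda^j}$ give the same law to their shared symbol, so they can be joined into a Markov chain of tickets. Choose the copies uniformly. The color sequence of this random walk is deterministic, and part 3 of Lemma~\ref{lem:round} gives $\alpha_G(\infty)=c$.

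In particular, if the graph is acyclic then the machine is not immortal. We may therefore assume that the graph has a cycle.

\emph{Step 4: Equality implies immortality.} Suppose that $\alpha_G(\infty)=c$, and take an optimal walk. By part 2 of Lemma~\ref{lem:round} and stationarity, there is a color sequence given which the ticket of every round $j$ has a law $\nu_{\lambda^j}$. Let $\iota_j$ be the instructions shown by these colors, and put $z^j=\sum_l\lambda^j_lv_l$. Consecutive owners share a symbol, so
\[
p(B_{\iota_j}(z^j))=p(A_{\iota_{j+1}}(z^{j+1})).
\]
Since $p$ is injective, the pairs $(\iota_j,z^j)$ form an orbit. The machine is therefore immortal. \hfill$\square$

\end{document}
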